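\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pw}{\mathcal{P}}

\title{\bf An Exact and Asymptotically Maximin Randomization Test for the Level of Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A researcher who clusters standard errors by county may wish to check whether counties in the same state are correlated. For few states and few counties, Cai (2021) gives a test whose limiting rejection probability is at most the nominal level, and often far below it. We give a test whose limiting rejection probability equals the nominal level for any fixed numbers of states and counties and any county variances. We also determine how much power can be guaranteed against equicorrelation when the variances are unrestricted. No valid test guarantees more than the infeasible sign test that knows the regression coefficients but discards the largest state. If states contain comparable numbers of counties, our test attains this bound as the total number of counties grows. This holds uniformly in the number of states, for positive and for negative correlation.
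\end{abstract}

\section{Introduction}

Inference on $\beta$ in the regression
\[
Y_i=X_i\beta+W_i'\gamma+U_i
\]
usually rests on a partition of the sample into independent groups. Often there are two nested candidates: $r$ coarse clusters whose independence is not in doubt, and $q$ finer sub-clusters. The finer partition gives more informative inference, but only if the sub-clusters are uncorrelated. That condition is the null hypothesis in a test for the level of clustering.

Cai (2021) tests this hypothesis with $r$ and $q$ fixed, large sub-clusters and arbitrary sub-cluster variances. The obstacle is that the error $\hat\beta-\beta$ enters every sub-cluster score and does not wash out. Cai maximizes a sign-based $p$-value over this error and proves $\limsup_nE[\phi_n]\le\alpha$. In the simulations of that paper's Table 1, the resulting 5\% test rejects a true null at most 0.4\% of the time. The test does not detect negative correlation, and the theorem gives no guarantee of power.

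We strengthen this result in three ways.
\begin{enumerate}
\item We construct a test with $\lim_nE[\phi_n]=\alpha$ for every fixed design and all variances (Theorem \ref{t1}). It needs one further assumption, a law of large numbers for the squared regressor. No nontrivial test based on the same information can be exact without such an assumption.
\item For every fixed design, we bound the worst-case power of \emph{all} valid tests against equicorrelation. The bound is the power of the best test based on the true score signs outside the largest cluster (Theorem \ref{t2}).
\item When clusters contain comparable numbers of sub-clusters, our test attains this bound as $q\to\infty$, uniformly in $r$ and in the variances (Theorem \ref{t3}). Thus, asymptotically, not knowing $\beta$ costs one cluster, and exact size costs nothing more.
\end{enumerate}

The other leading tests are those of Ibragimov and M\"uller (2016), whose theory needs many sub-clusters in each cluster, and MacKinnon, Nielsen and Webb (2023), whose theory needs many clusters. We know of no earlier maximin result for the level of clustering.

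Several of our ingredients are borrowed. Ranking within blocks goes back to Friedman (1937). Removing nuisance coefficients separately within blocks that are then randomized is the principle of Spector, Barber and Cand\`es (2025) and of Halkiewicz (2026), who credits a general version to Pouliot. Theorem \ref{t1} combines that principle with the approximate symmetry argument of Canay, Romano and Shaikh (2017). Our main contributions are Theorems \ref{t2} and \ref{t3} and the statistic that makes the latter possible.

Section 2 presents the test, Section 3 studies its power, Section 4 gives two examples and Section 5 concludes. The appendices contain the proofs.

\section{The Proposed Test}

\subsection{Model and Assumptions}

In the regression above, $\beta$ is a scalar, $E[X_iU_i]=0$ and $E[W_iU_i]=0$. Cluster $k\in\{1,\dots,r\}$ consists of a set $\J_k$ of $q_k$ sub-clusters, where $q_1\ge\dots\ge q_r$. Let $\J=\bigcup_k\J_k$ and $q=|\J|$. We call $(q_1,\dots,q_r)$ the design. Sub-cluster $j$ consists of a set $\I_j$ of $n_j$ individuals. Limits in $n$ keep the design fixed and send every $n_j$ to infinity, at arbitrary relative rates. Triangular arrays are allowed.

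\begin{assumption}\label{a1}
For $i\in\I_j$, $X_i=W_i'\Pi_j+\varepsilon_i$ with $E[W_i\varepsilon_i]=0$, and an estimator $\hat\Pi_j$ satisfies $\sqrt{n_j}(\hat\Pi_j-\Pi_j)=O_p(1)$. The full-sample OLS estimators $\hat\beta$ and $\hat\gamma$ are consistent. The vector $S_n$ with entries $S_{n,j}=n_j^{-1/2}\sum_{i\in\I_j}\varepsilon_iU_i$ converges in law to $N(0,\Omega)$.
\end{assumption}

\begin{assumption}\label{a2}
With sums taken over $i\in\I_j$, for every $j$:
\begin{itemize}
\item[(a)] $\Omega$ is nonsingular, and $n_j^{-1/2}\sum W_iU_i$, $n_j^{-1/2}\sum W_i\varepsilon_i$ and $n_j^{-1}\sum W_iW_i'$ are $O_p(1)$;
\item[(b)] $n_j^{-1}\sum\varepsilon_i^2$ converges in probability to a constant $Q_j>0$.
\end{itemize}
\end{assumption}

Assumption \ref{a1} collects the stated assumptions of Cai (2021), and Assumption \ref{a2}(a) is used implicitly in the proof there. Assumption \ref{a2}(b) is additional. The $Q_j$ may differ freely. We test
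\[
H_0:\ \Omega\text{ is diagonal},
\]
which is the form in which uncorrelated sub-clusters enter Cai's theorem.

Let $\hat U_i$ be the OLS residual and $\hat\varepsilon_i=X_i-W_i'\hat\Pi_j$. Like Cai's test, ours uses the data only through the ordering of
\[
R_j=\frac{\sum_{i\in\I_j}\hat\varepsilon_i\hat U_i}{\sum_{i\in\I_j}\hat\varepsilon_i^2},\qquad j\in\J .
\]

\begin{remark}\label{r1}
If Assumption \ref{a2}(b) is dropped, the only function of this ordering with limiting rejection probability $\alpha$ under every null process is the constant $\alpha$. See Appendix \ref{AA}.
\end{remark}

\subsection{Test Statistic and Critical Value}

\subsubsection{Infeasible and Worst-Case Tests}

Under $H_0$ the signs of the $S_{n,j}$ are asymptotically independent and fair. If they were observed, one could use a sign test of dependence as in Dufour (1981). These signs agree asymptotically with those of $R_j+\lambda$ at the unknown value $\lambda=\hat\beta-\beta$. Cai's worst-case randomization (WCR) test therefore computes
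\begin{equation}\label{wcr}
\min_\lambda\sum_k\Big|\sum_{j\in\J_k}\big(2\cdot\mathbf 1\{R_j+\lambda\ge0\}-1\big)\Big|
\end{equation}
and compares it with the law of $\sum_k|\sum_{j\in\J_k}s_j|$ for independent fair signs $s_j$. The statistic is minimized while its reference distribution is not, which makes the test conservative.

\subsubsection{Exact Test}

Give each sub-cluster a block label $b_j\in\{1,\dots,B\}$, independently of the data. Blocks may cut across clusters. Define the centered within-block ranks
\[
w_j=\frac Bq\sum_{j':\,b_{j'}=b_j}\sgn(R_j-R_{j'}),\qquad \sgn(0)=0 .
\]
Let $\mathbf G$ be the group of maps $g:\{1,\dots,B\}\to\{-1,1\}$. Write $g_j=g(b_j)$ and $gw=(g_jw_j)_j$, so that $g$ reverses the ranking in some of the blocks. For a statistic $T$, let $p^>$ and $p^\ge$ be the fractions of $g\in\mathbf G$ with $T(gw)>T(w)$ and $T(gw)\ge T(w)$. At level $\alpha\in(0,1)$, the test rejects with probability
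\begin{equation}\label{test}
\phi_n=\min\Big\{1,\max\Big\{0,\frac{\alpha-p^>}{p^\ge-p^>}\Big\}\Big\}.
\end{equation}

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} and $H_0$ hold. For every design, every choice of labels and every statistic $T$,
\[
\lim_{n\to\infty}E[\phi_n]=\alpha .
\]
\end{theorem}

Rejecting only when $p^\ge\le\alpha$ avoids random tie-breaking and remains valid.

We now choose $T$. For $\delta\in(0,1]$, let $\psi$ be the odd function with derivative
\[
\dot\psi(y)=\frac2\delta\max\Big\{0,1-\frac{|y|}\delta\Big\}.
\]
This is a smoothed sign, with $\psi(y)=\sgn(y)$ for $|y|\ge\delta$. Choose a nonzero target correlation $\rho_0\in(-1/(q_1-1),1)$ and put
\[
D_k=\sum_{j\in\J_k}\psi(w_j),\qquad a_k=\sum_{j\in\J_k}\dot\psi(w_j),\qquad h_k=\frac2\pi\,\frac{\rho_0}{1-\rho_0}\,q_k>-\frac2\pi .
\]
The statistic is
\begin{equation}\label{stat}
T(w)=\min_\lambda\sum_k\frac{(D_k-\lambda a_k)^2}{q_k}-\min_\lambda\sum_k\frac{(D_k-\lambda a_k)^2}{q_k(1+h_k)} .
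\end{equation}

The motivation is as follows. Centering within blocks moves the vector of true sign counts along a direction that depends on the unknown variances. Smoothing makes this displacement nearly linear, and $(a_k)$ estimates its direction. Then (\ref{stat}) is a Gaussian likelihood ratio statistic with that direction removed, in the manner of the point-optimal tests of King (1987).

\begin{remark}\label{r2}
If all $q_k$ are equal, $T$ is a positive multiple of $\sgn(\rho_0)\min_\lambda\sum_k(D_k-\lambda a_k)^2$. Only the sign of $\rho_0$ then matters.
\end{remark}

\subsection{Implementation}

\begin{enumerate}
\item Compute the $R_j$ and draw the labels independently and uniformly from $\{1,\dots,B\}$.
\item Compute $w$ and the $a_k$. The $a_k$ are the same for every $gw$.
\item Evaluate $T(gw)$ for each $g\in\mathbf G$ and apply (\ref{test}). Each minimum in (\ref{stat}) is a weighted least squares problem with one regressor.
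\end{enumerate}
Our power result requires
\begin{equation}\label{tune}
B\to\infty,\qquad\delta\to0,\qquad B/\delta=q^{o(1)}\qquad\text{as }q\to\infty .
\end{equation}
For example, $B=\lceil2\log_2q\rceil$ and $\delta=1/\log_2q$ satisfy (\ref{tune}) and give $|\mathbf G|\le2q^2$. Theorem \ref{t1} also permits deterministic labels, which are natural in very small designs.

\subsection{Comparison with Existing Tests}

Ibragimov and M\"uller (2016) compare the dispersion of cluster-level estimates with standard errors clustered at the fine level. MacKinnon, Nielsen and Webb (2023) compare coarse and fine variance estimators. Neither paper establishes exact size for fixed $r$ and $q$. Both allow unrestricted dependence inside sub-clusters, whereas we follow Cai (2021) in requiring a central limit theorem there.

The mosaic test of Spector, Barber and Cand\`es (2025) is valid in finite samples if the individual errors have a known invariance, such as symmetry or local exchangeability. Otherwise its justification needs many clusters. We impose no invariance on individual errors.

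\section{Worst-Case Power}

Let $\Gamma_\rho$ be the correlation matrix with entry $\rho$ for distinct sub-clusters of the same cluster, and $0$ for sub-clusters of different clusters. For $\rho>0$ this is the structure produced by a cluster-level shock, as in Model 1 of Cai (2021).

Call a sequence of tests $\tilde\phi_n$, based on the full data, \emph{valid} if $\limsup_nE[\tilde\phi_n]\le\alpha$ whenever Assumptions \ref{a1} and \ref{a2} and $H_0$ hold. Its \emph{worst-case power} is
\[
\underline\Pw(\tilde\phi,\rho)=\inf\ \liminf_{n\to\infty}E[\tilde\phi_n].
\]
The infimum is over all processes satisfying the two assumptions for which $\Omega$ has correlation matrix $\Gamma_\rho$. As in M\"uller (2011), tests must work for every process with the stated limit. They cannot exploit extra knowledge about dependence inside sub-clusters.

For the benchmark, suppose we observe only $(\sgn\zeta_j)_{j\notin\J_1}$. Let $\Pw^*(\rho)$ be the power of the level-$\alpha$ Neyman--Pearson test of $\zeta\sim N(0,I)$ against $\zeta\sim N(0,\Gamma_\rho)$ based on these signs.

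\begin{theorem}\label{t2}
For every design, every $\rho$ with $\Gamma_\rho$ positive definite and every valid $\tilde\phi$,
\[
\underline\Pw(\tilde\phi,\rho)\le\Pw^*(\rho).
\]
\end{theorem}

In the least favorable case, the largest cluster is far more precise than the rest, and its shock cannot be told apart from $\beta$. The other variances are so dispersed that magnitudes carry no information.

\begin{theorem}\label{t3}
Fix $\alpha\in(0,1)$, $C>1$ and tuning sequences satisfying (\ref{tune}). There is a sequence $\eta_q\to0$ with the following property. Let $r\ge2$, $q_r\ge2$ and $q_1\le Cq_r$, and let $\rho\ne0$ satisfy $\lambda_{\min}(\Gamma_\rho)\ge1/C$. Then the test of Section 2.3 with $\rho_0=\rho$ satisfies
\[
\Pw^*(\rho)-\eta_q\ \le\ \underline\Pw(\phi,\rho)\ \le\ \sup_{\tilde\phi\text{ valid}}\underline\Pw(\tilde\phi,\rho)\ \le\ \Pw^*(\rho).
\]
\end{theorem}

The theorem covers two large clusters, many clusters with two sub-clusters each, and everything in between. It does not restrict variance ratios or the ratios $n_j/n_{j'}$, and $\rho$ need not be local to zero. By Remark \ref{r2}, in a balanced design one test is optimal for all the positive $\rho$ at once, and its lower-tailed version for all the negative $\rho$.

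\begin{remark}
The bound $\Pw^*$ does not involve $q_1$. One may therefore discard sub-clusters of the first cluster until $q_1=q_2$, and it is enough that $q_2\le Cq_r$.
\end{remark}

\section{Two Examples}

Both examples are analytic and compare our test with the 5\% WCR test.

\paragraph{Two clusters of six.} Choosing $\lambda$ to split the first cluster evenly shows that (\ref{wcr}) is at most 6. The reference variable exceeds 6 with probability $316/4096>0.05$. Hence WCR never rejects, however ties in the reference distribution are broken.

Now form six blocks, each with one sub-cluster from either cluster, and take $\rho_0>0$. Then $D_2=-D_1$ and $a_1=a_2$, so $T$ is proportional to $D_1^2$. We have $p^\ge\le0.05$ exactly when all six within-block differences have the same sign. This rule uses no external randomness and has limiting size $1/32$ for all variances. If the $R_j$ have a common asymptotic scale within each cluster, the differences have common correlation $\rho$. The power is then $2/7$ at $\rho=1/2$ and tends to one as $\rho\to1$.

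\paragraph{Two large clusters.} Let $q_1=q_2=m\to\infty$ and $2\rho m/\pi\to h>0$. The true sign count in a cluster, divided by $\sqrt m$, tends to $N(0,1+h)$. By Theorem \ref{t3} and Appendix \ref{local}, our worst-case power tends to $2\Phi(-1.960/\sqrt{1+h})$.

For WCR, send the variances in the first cluster to zero. Splitting that cluster evenly bounds (\ref{wcr}) by one plus the absolute true sign count in the second. The critical value is asymptotically $3.163\sqrt m$, where $3.163$ is the 95\% quantile of a sum of two independent absolute standard normals. So the limiting worst-case power of WCR is at most $2\Phi(-3.163/\sqrt{1+h})$. At $h=3$, the two expressions are $0.33$ and $0.11$.

\section{Conclusion}

A test for the level of clustering need not be conservative when clusters and sub-clusters are few. Reversing ranks within blocks gives exact limiting size. With the statistic (\ref{stat}) it also attains, for large $q$, the best possible worst-case power, which is that of the infeasible sign test without the largest cluster.

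The optimality result concerns equicorrelated alternatives and comparable $q_k$, and in unbalanced designs it requires a target correlation. We give no rate for $\eta_q$. The exact maximin power for small $q$ remains open.

\begin{thebibliography}{99}\small
\bibitem{c} Cai, Y. (2021). A modified randomization test for the level of clustering. arXiv:2105.01008.
\bibitem{crs} Canay, I. A., J. P. Romano and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\bibitem{f} Friedman, M. (1937). The use of ranks to avoid the assumption of normality implicit in the analysis of variance. \emph{J. Amer. Statist. Assoc.} 32, 675--701.
\bibitem{g} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
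\bibitem{h} H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.} 39, 325--346.
\bibitem{ha} Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.
\bibitem{im} Ibragimov, R. and U. K. M\"uller (2016). Inference with few heterogeneous clusters. \emph{Rev. Econ. Stat.} 98, 83--96.
\bibitem{k} King, M. L. (1987). Towards a theory of point optimal testing. \emph{Econometric Reviews} 6, 169--218.
\bibitem{lr} Lehmann, E. L. and J. P. Romano (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\bibitem{mnw} MacKinnon, J. G., M. \O. Nielsen and M. D. Webb (2023). Testing for the appropriate level of clustering in linear regression models. \emph{J. Econometrics} 235, 2027--2056.
\bibitem{m} M\"uller, U. K. (2011). Efficient tests under a weak convergence assumption. \emph{Econometrica} 79, 395--435.
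\bibitem{s} Spector, A., R. F. Barber and E. Cand\`es (2025). Mosaic inference on panel data. arXiv:2506.03599.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof for Theorem \ref{t1}}\label{AA}

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, let $\Gamma$ be the correlation matrix of $\Omega$, let $\zeta\sim N(0,\Gamma)$, and put $\sigma_{n,j}=Q_j^{-1}(\Omega_{jj}/n_j)^{1/2}$. The total variation distance between the laws of the orderings of $(R_j)_j$ and $(\sigma_{n,j}\zeta_j)_j$ tends to zero.
\end{lemma}

\begin{proof}
As in Cai (2021), write
\[
\hat U_i=U_i-\hat\varepsilon_i(\hat\beta-\beta)-W_i'\{\hat\Pi_j(\hat\beta-\beta)+\hat\gamma-\gamma\}.
\]
Since $\hat\varepsilon_i=\varepsilon_i-W_i'(\hat\Pi_j-\Pi_j)$, the assumptions give
\[
n_j^{-1/2}\sum\hat\varepsilon_iU_i=S_{n,j}+o_p(1),\quad n_j^{-1/2}\sum\hat\varepsilon_iW_i=O_p(1),\quad n_j^{-1}\sum\hat\varepsilon_i^2=Q_j+o_p(1).
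\]
Thus $R_j=-(\hat\beta-\beta)+\sigma_{n,j}\zeta_{n,j}$, where $\zeta_n\to\zeta$ in law. The common term does not affect the ordering.

By Skorokhod's representation we may suppose that $\zeta_n\to\zeta$ almost surely. Each pairwise comparison is the sign of $c_n'\zeta_n$ for a deterministic unit vector $c_n$. It differs from the sign of $c_n'\zeta$ only if $|c_n'\zeta|\le\|\zeta_n-\zeta\|$. This event has vanishing probability, because $c_n'\zeta$ is normal with variance at least $\lambda_{\min}(\Gamma)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Condition on the labels and write $\phi(w)$ for (\ref{test}). By Lemma \ref{l1}, we may replace $R_j$ by $\sigma_{n,j}\zeta_j$ with $\zeta\sim N(0,I)$. The map $\zeta_j\mapsto g_j\zeta_j$ preserves the law of $\zeta$ and sends $w$ to $gw$. By construction, $\sum_g\phi(gw)=\alpha|\mathbf G|$ for every $w$. Taking expectations gives $E[\phi(w)]=\alpha$.
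\end{proof}

\begin{proof}[Proof of Remark \ref{r1}]
Take no controls, $n_j=N$ and $S\sim N(0,I)$. For $i\in\I_j$ set $X_i=\sqrt{Q_j}$ and $U_i=S_j/\sqrt{NQ_j}$, where $Q_j$ is now a positive function of $S$. Then $S_n=S$, and every condition except Assumption \ref{a2}(b) holds. The $R_j$ are ordered like the $S_j/Q_j$. Set $Q_j=1$ unless all entries of $S$ are positive. On that event, choose the $Q_j$ to produce any prescribed strict ordering. The event has probability $2^{-q}>0$, so an exact test takes the same value at all strict orderings.
\end{proof}

\section{Proof for Theorem \ref{t2}}

We use nearly invariant priors, as in the Hunt--Stein argument (Lehmann and Romano 2005, Chapter 8). Take $X_i=1$, no controls, $n_j=N$ and
\[
U_i=\sigma_j\zeta_j/\sqrt N+z_i-\bar z_j,\qquad i\in\I_j .
\]
Here the $z_i$ are independent standard normals with sub-cluster means $\bar z_j$. Independently, $\zeta\sim N(0,(1-\rho)I)$ under the null and $\zeta\sim N(0,\Gamma_\rho)$ under the alternative. Both assumptions hold for every $\beta$ and all $\sigma_j>0$. The data are equivalent to the variables $\sqrt N\beta+\sigma_j\zeta_j$, together with independent noise whose law is the same in all cases.

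Under both hypotheses use the following prior. Let $\beta$ be uniform on $[0,1]$, let $\sigma_j=1$ for $j\in\J_1$, and let $\log\sigma_j$ be uniform on $[0,L]$ for $j\notin\J_1$, all independently. Let $\bar\zeta$ be the mean of $\zeta$ over $\J_1$. An invertible linear map turns the informative variables into
\[
\sqrt N\beta+\bar\zeta,\qquad(\zeta_j-\bar\zeta)_{j\in\J_1},\qquad(\sigma_j\zeta_j-\bar\zeta)_{j\notin\J_1}.
\]
Given $\zeta$, these coordinates are independent. We make three replacements and bound the cost of each in conditional total variation.
\begin{itemize}
\item Replacing $\sqrt N\beta+\bar\zeta$ by $\sqrt N\beta$ costs at most $|\bar\zeta|/\sqrt N$.
\item Replacing $\sigma_j\zeta_j-\bar\zeta$ by $\sigma_j\sgn\zeta_j-\bar\zeta$ costs at most $|\log|\zeta_j||/L$.
\item Deleting $\bar\zeta$ from the last expression costs at most $|\bar\zeta|/L$, since the density of $\sigma_j$ is unimodal with maximum $1/L$.
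\end{itemize}
These bounds are integrable. Under either hypothesis, the mixture law is therefore within $O(N^{-1/2}+L^{-1})$ of the law of
\[
\sqrt N\beta,\qquad(\zeta_j-\bar\zeta)_{j\in\J_1},\qquad(\sigma_j\sgn\zeta_j)_{j\notin\J_1}.
\]
The middle vector is independent of the others and has the same law under both hypotheses. So this collection can be simulated from $(\sgn\zeta_j)_{j\notin\J_1}$ by a rule that does not depend on the hypothesis.

Applying $\tilde\phi_n$ to the simulated data gives a randomized test based on these signs. Such tests form a compact subset of a Euclidean space. Take a subsequential limit as $N\to\infty$. By Fatou's lemma, applied over the prior, the limit has size at most $\alpha+O(1/L)$ and power at least $\underline\Pw(\tilde\phi,\rho)-O(1/L)$. A further limit as $L\to\infty$ and the Neyman--Pearson lemma finish the proof. \qed

\section{Proof for Theorem \ref{t3}}

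By Theorems \ref{t1} and \ref{t2}, only the first inequality remains. By Lemma \ref{l1}, we may apply the test to $x_j=\sigma_j\zeta_j$, where $\zeta\sim N(0,\Gamma_\rho)$ and the $\sigma_j>0$ are arbitrary. Take any sequence of admissible designs, correlations and scales with $q\to\infty$. It suffices to find a subsequence along which the power is at least $\Pw^*(\rho)-o(1)$. We pass to subsequences freely.

From now on both $i$ and $j$ index sub-clusters. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_p$ for $L^p$ norms. The constant $c>0$ and those implicit in $\lesssim$ depend only on $C$ and on the orders of moments and kernels. Put
\[
m=\frac qr,\quad\tau=\frac\rho{1-\rho},\quad v=1+|\rho|m,\quad K=\frac B\delta,\quad\ell=\sqrt r+|\rho|q .
\]
Then $q_k\asymp m$, $|\tau|\asymp|\rho|$, $v\le2m$ and $v\sqrt r\le\ell$. We may assume that one of the following holds throughout:
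\[
\text{(i) }r\ge K^9;\qquad\text{(ii) }r<K^9,\ |\rho|\le K^{-20};\qquad\text{(iii) }r<K^9,\ |\rho|>K^{-20}.
\]
In cases (i) and (ii) we reduce $T$ to a quadratic form in the true signs. In case (iii) we show directly that the power tends to one.

\subsection{Moment Bounds}

The pairs $\xi_j=(\zeta_j,b_j)$ have a common marginal law. Call a function \emph{centered} in an argument if integrating that argument against this law gives zero, whatever the other arguments.

Gebelein's (1941) inequality says that square-integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Integrating out the labels extends it to functions of $\xi_i$ and $\xi_j$. Hence
\begin{equation}\label{geb}
\operatorname{Var}\Big(\sum_jf_j(\xi_j)\Big)\lesssim v\sum_jE[f_j(\xi_j)^2].
\end{equation}

\begin{lemma}\label{l2}
Fix $j_0$, and let each of $\mathcal A_1,\dots,\mathcal A_a$ be either a cluster or all of $\J$. Let the functions $f_{j_1\dots j_a}$ be bounded by one and centered in each of their last $a$ arguments. For even $p$,
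\[
\Big\|\sum_{j_1\in\mathcal A_1,\dots,j_a\in\mathcal A_a}f_{j_1\dots j_a}(\xi_{j_0};\xi_{j_1},\dots,\xi_{j_a})\Big\|_p\lesssim\prod_{t=1}^a\sqrt{v|\mathcal A_t|}.
\]
Indices in the sum may coincide.
\end{lemma}

\begin{proof}
First let $|f|\le1$ depend on a fixed number of distinct $\xi_j$ and be centered in $s$ of them. We claim that $|Ef|\lesssim|\rho|^{s/2}$. Integrate out the labels. The joint normal density $\varphi_\rho$ satisfies $\partial_\rho\varphi_\rho=\sum\partial_i\partial_j\varphi_\rho$, the sum being over pairs $i<j$ in a common cluster. Its $t$-th derivative at $\rho=0$ is thus a sum of products of univariate normal densities, of which at most $2t$ are differentiated. If $2t<s$, each product integrates to zero against $f$. The derivatives have bounded $L^1$ norms near $\rho=0$, so Taylor's theorem proves the claim there. Away from zero it is trivial.

The $p$-th power of the sum in the lemma is a sum of the same form. It is therefore enough to bound the absolute expectation of such a sum by the right side.

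Group the terms by the clusters containing $j_1,\dots,j_a$. If a cluster other than that of $j_0$ is used exactly once, the expectation vanishes. If $a'$ of the sets $\mathcal A_t$ equal $\J$, this leaves $O(r^{a'/2})$ groups. Within a group, consider terms in which $s$ indices other than $j_0$ occur once and $d$ occur more than once. Then $s+2d\le a$, and these terms contribute at most a constant times
\[
m^{s+d}|\rho|^{s/2}=(m^2|\rho|)^{s/2}m^d\le(vm)^{a/2}.
\]
Multiplying by $r^{a'/2}$ gives the bound.
\end{proof}

Let $H_i(t)=E\sgn(t-x_i)$, $H=q^{-1}\sum_iH_i$ and $y_j=H(x_j)$. The function $H$ is odd and strictly increasing. Each $y_j$ is symmetric, and the average of their laws is uniform on $(-1,1)$. Our bounds use only these facts about the $y_j$, so they are uniform in the scales. We have
\[
e_j:=w_j-y_j=\frac1q\sum_i\kappa_{ji},\qquad\kappa_{ji}=B\mathbf 1\{b_i=b_j\}\sgn(x_j-x_i)-H_i(x_j).
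\]
The kernel $\kappa_{ji}$ is centered in $\xi_i$. Let $e_{jl}$ be the part of $e_j$ with $i\in\J_l$. Lemma \ref{l2} gives
\begin{equation}\label{eb}
\|e_j\|_p\lesssim B\sqrt{v/q},\qquad\|e_{jl}\|_p\lesssim B\sqrt{vm}/q .
\end{equation}
Write $u_j=\psi(w_j)$, $\psi_j=\psi(y_j)$, $\dot\psi_j=\dot\psi(y_j)$ and $s_j=\sgn\zeta_j$, and let $u,\psi,s$ also denote the corresponding vectors. Since $\dot\psi$ is bounded by $2/\delta$ and has Lipschitz constant $2/\delta^2$,
\begin{equation}\label{tay}
u_j=\psi_j+\dot\psi_je_j+\varrho_j,\qquad\|\varrho_j\|_2\lesssim K^2v/q,\qquad\|u-\psi\|=O_p(K\sqrt v).
\end{equation}

\subsection{Reduction to the True Signs}

Fix $g\in\mathbf G$. For $f\in\mathbf R^q$ define $Z[f]\in\mathbf R^r$ by $Z[f]_k=q_k^{-1/2}\sum_{j\in\J_k}g_jf_j$. Then $\|Z[f]\|\le\|f\|$. Each of $Z[\psi]$ and $Z[s]$ has independent centered coordinates with $L^p$ norms $\lesssim\sqrt v$. Let
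\[
\Sigma=\diag(1+h_k),\qquad\omega=\|I-\Sigma^{-1}\|,\qquad\Lambda=(I-\Sigma^{-1})/\omega .
\]
For a unit vector $\nu$ put $P_\nu=I-\nu\nu'$ and, with $+$ denoting the pseudoinverse,
\begin{equation}\label{A}
A_\nu=\frac{P_\nu-(P_\nu\Sigma P_\nu)^+}\omega=\Lambda+\frac1\omega\Big(\frac{\Sigma^{-1}\nu\nu'\Sigma^{-1}}{\nu'\Sigma^{-1}\nu}-\nu\nu'\Big).
\end{equation}
This matrix has two properties.
\begin{itemize}
\item[(A1)] $A_\nu\nu=0$. The other eigenvalues of $A_\nu$, and the diagonal entries $\Lambda_k$ of $\Lambda$, have the sign of $\rho$ and modulus in $[c,1]$.
\item[(A2)] $A_\nu-\Lambda=\sum_{a,b\in\{0,1\}}c_{ab}(\nu)N^a\nu\nu'N^b$, where $N$ is a deterministic diagonal matrix, $\|N\|\le1$, and the $c_{ab}$ are uniformly bounded and Lipschitz.
\end{itemize}
For (A1), the eigenvalues in question are $\omega^{-1}h/(1+h)$ with $h$ between $h_r$ and $h_1$, and we have $h_1/h_r\le C$ and $h>-2/\pi$. For (A2) with $\omega>1/2$, use (\ref{A}) with $N=\Sigma^{-1}/\|\Sigma^{-1}\|$. The norm and condition number of $\Sigma^{-1}$ are bounded. For $\omega\le1/2$, take $N=\Lambda$ and use
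\[
A_\nu-\Lambda=\frac{(\nu'\Lambda\nu)\nu\nu'-\Lambda\nu\nu'-\nu\nu'\Lambda+\omega\Lambda\nu\nu'\Lambda}{1-\omega\,\nu'\Lambda\nu}.
\]

Next define
\[
\hat d_k=\frac{a_k}{\sqrt{qq_k}},\qquad d_k=\frac{\sum_{j\in\J_k}\dot\psi_j}{\sqrt{qq_k}},\qquad\vartheta_k=\frac1q\sum_{j\in\J_k}E\dot\psi_j .
\]
Then $\sum_k\vartheta_k=1$, $0\le\vartheta_k\lesssim1/(\delta r)$ and $\|\hat d\|\le2/\delta$. By Cauchy--Schwarz, $\|Ed\|\ge1$ and $\|d\|\ge q^{-1}\sum_j\dot\psi_j$. From (\ref{geb}) and (\ref{eb}),
\begin{equation}\label{db}
\begin{gathered}
\|\hat d-d\|=O_p(K^2\sqrt{v/q}),\qquad\|d-Ed\|=O_p(K\sqrt{v/m}),\\
\|d\|\ge1-O_p(K\sqrt{v/q}).
\end{gathered}
\end{equation}
From now on $\nu=Ed/\|Ed\|$, which is deterministic, and $\hat\nu=\hat d/\|\hat d\|$. If $\hat d=0$, read $A_{\hat\nu}$ as $\Lambda$. By (\ref{stat}),
\[
T(gw)/\omega=Z[u]'A_{\hat\nu}Z[u].
\]

\begin{lemma}\label{l3}
Let $\hat c=\sum_k\Lambda_kq_k^{-1}\sum_{j\in\J_k}u_j^2$, which does not depend on $g$. In cases (i) and (ii),
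\[
T(gw)/\omega-\hat c=T^\circ(g)+o_p(\ell),\qquad T^\circ(g):=Z[s]'A_\nu Z[s]-\operatorname{tr}\Lambda .
\]
The probability bounds on the remainder are uniform in $g$.
\end{lemma}

\begin{proof}
Let $\Q(f,\tilde f)=\sum_k\Lambda_kq_k^{-1}\sum_{i\ne j\in\J_k}g_ig_jf_i\tilde f_j$, so that $|\Q(f,f)|\lesssim\|f\|^2$. We first prove
\begin{equation}\label{mid}
T(gw)/\omega-\hat c=\Q(\psi,\psi)+Z[\psi]'(A_\nu-\Lambda)Z[\psi]+o_p(\ell).
\end{equation}

\emph{Step 1: proof of (\ref{mid}) in case (i).} Here $v/q\le2K^{-9}$, so (\ref{db}) gives $\|\hat d\|\ge1-o_p(1)$. For $a\in\{0,1\}$,
\[
\hat d'N^aZ[u]=d'N^aZ[\psi]+(\hat d-d)'N^aZ[\psi]+\hat d'N^aZ[u-\psi]=O_p(K^2\sqrt v).
\]
Indeed, the first term is a sum of independent symmetric variables with $d_k\lesssim1/(\delta\sqrt r)$, and the others are bounded using (\ref{db}) and (\ref{tay}). By (A2), $Z[u]'(A_{\hat\nu}-\Lambda)Z[u]=O_p(K^4v)$ and $Z[\psi]'(A_\nu-\Lambda)Z[\psi]=O_p(v)$. Both are $o_p(\ell)$.

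It remains to compare $\Q(u,u)$ with $\Q(\psi,\psi)$. For $j\in\J_k$ let $G_j=\Lambda_kq_k^{-1}\sum_{i\in\J_k\setminus\{j\}}g_i\psi_i$, so that $\|G_j\|_4\lesssim\sqrt{v/m}\lesssim1$. By (\ref{tay}),
\[
\Q(u,u)-\Q(\psi,\psi)=2\sum_{k,l}\Theta_{kl}+O_p(K^2v),\qquad\Theta_{kl}=\sum_{j\in\J_k}G_jg_j\dot\psi_je_{jl}.
\]
H\"older's inequality and (\ref{eb}) give $\|\Theta_{kl}\|_2\lesssim Kv/r$. The terms with $k=l$ therefore sum to $O_p(Kv)$.

For $k\ne l$, $\Theta_{kl}$ has mean zero given the variables $\xi_j$ of cluster $k$. Let $\bar\Theta_{kl}$ be its mean given those of cluster $l$. The differences $\Theta_{kl}-\bar\Theta_{kl}$ are orthogonal across distinct unordered pairs $\{k,l\}$, so they also sum to $O_p(Kv)$.

Given cluster $l$, $g_j\dot\psi_je_{jl}$ is a function of $\xi_j$ alone. Gebelein's inequality, applied to each centered summand of $G_j$, then yields $\|\bar\Theta_{kl}\|_2\lesssim K|\rho|\sqrt{vm}/r$. The sums $\sum_{k\ne l}\bar\Theta_{kl}$ are centered and independent across $l$. Their total is $O_p(K|\rho|\sqrt{vq})=o_p(|\rho|q)$. This proves (\ref{mid}).

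\emph{Step 2: proof of (\ref{mid}) in case (ii).} Here $v/m\lesssim K^{-20}$, so $\|\hat\nu-\nu\|=O_p(K^{-8})$. Also $\|Z[u]\|^2=O_p(vr+K^2v)$ and $\sqrt r<K^{4.5}$. By (A2), replacing $\hat\nu$ by $\nu$ costs $o_p(v\sqrt r)$. Replacing $u$ by $\psi$ in $\hat c$ costs $O_p(rK\sqrt{v/q})=o_p(\sqrt r)$. It remains to compare $Z[u]'A_\nu Z[u]$ with $Z[\psi]'A_\nu Z[\psi]$.

We use the projection method of H\'ajek (1968). The kernel $g_j\dot\psi_j\kappa_{ji}$ is bounded by $4K$ and centered in $\xi_i$. By symmetry $E[\dot\psi_jH_i(x_j)]=0$. Its integral over $\xi_j$ is therefore $-g_iE[\dot\psi_j\sgn(y-y_j)]$, evaluated at $y=y_i$. Subtracting this integral leaves a kernel centered in both arguments, to which Lemma \ref{l2} applies. Put
\[
\chi_k(y)=\frac1q\sum_{j\in\J_k}E[\dot\psi_j\sgn(y-y_j)].
\]
Together with (\ref{tay}), we obtain
\[
Z[u]_k=Z[\psi]_k-q_k^{-1/2}\sum_ig_i\chi_k(y_i)+\tilde\Delta_k,\qquad\|\tilde\Delta\|=O_p(K^2v/\sqrt m)=o_p(\sqrt v).
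\]
Now $|\chi_k|\le\vartheta_k$, and $\chi_k(y)=\vartheta_k\sgn y$ for $|y|\ge\delta$. The vector $(\vartheta_k/\sqrt{q_k})_k$ is parallel to $\nu$. Hence $Z[u]$ equals $Z[\psi]+\Delta+\tilde\Delta$ plus a multiple of $\nu$, where
\[
\Delta_k=q_k^{-1/2}\sum_ig_i\{\vartheta_ks_i-\chi_k(y_i)\}.
\]
The multiple of $\nu$ is annihilated by $A_\nu$. The summands of $\Delta_k$ are centered and vanish unless $|y_i|<\delta$, and $\sum_iP(|y_i|<\delta)=\delta q$. So (\ref{geb}) gives $\|\Delta_k\|_2\lesssim\vartheta_k\sqrt{v\delta r}$. It follows that
\[
E|Z[\psi]'A_\nu\Delta|\le\sum_k\|(A_\nu Z[\psi])_k\|_2\|\Delta_k\|_2\lesssim v\sqrt{\delta r},
\]
and $E\|\Delta\|^2\lesssim v\min(\delta r,1)\le v\sqrt{\delta r}$. Both are $o(\ell)$. The terms involving $\tilde\Delta$ are $o_p(v\sqrt r)$ by Cauchy--Schwarz. This proves (\ref{mid}).

\emph{Step 3: replacing $\psi$ by $s$.} Let $\delta_k=q_k^{-1}\sum_{j\in\J_k}P(|y_j|<\delta)$, so that $\sum_k\delta_k\lesssim\delta r$. By (\ref{geb}), $\|Z[\psi-s]_k\|_2\lesssim\sqrt{v\delta_k}$. Since $\nu'N^aZ[\psi]$ and $\nu'N^aZ[s]$ are $O_p(\sqrt v)$, (A2) shows that the second term of (\ref{mid}) changes by $O_p(v\sqrt{\delta r})$.

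The first term changes by $\Q(\psi-s,\psi+s)$, a sum of $r$ independent terms. By Gebelein's inequality, the $k$-th has mean $O(|\rho|m\sqrt{\delta_k})$. Interpolation between $L^2$ and $L^8$ gives $\|Z[\psi-s]_k\|_4\lesssim\sqrt v\,\delta_k^{1/6}$, so the $k$-th term has $L^2$ norm $\lesssim v\delta_k^{1/6}$. By Jensen's inequality the sum is
\[
O_p\big(|\rho|q\sqrt\delta+v\sqrt r\,\delta^{1/6}\big)=o_p(\ell).
\]
Finally, $\Q(s,s)=Z[s]'\Lambda Z[s]-\operatorname{tr}\Lambda$.
\end{proof}

\subsection{Local Alternatives}\label{local}

Suppose $|\rho|q/\sqrt r$ is bounded. Then case (iii) cannot hold, and $\ell\asymp\sqrt r$. Write $Z$ and $T^\circ$ for $Z[s]$ and $T^\circ(g)$ at $g\equiv1$.

Rescale $\zeta$ by $(1-\rho)^{-1/2}$, which leaves the signs unchanged. Let $P_0$ be the law under which $\zeta\sim N(0,I)$. With $t_k=\tau q_k$ and $\tilde\zeta_k=q_k^{-1/2}\sum_{j\in\J_k}\zeta_j$, the likelihood ratio with respect to $P_0$ is $\prod_kL_k$, where
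\[
L_k=(1+t_k)^{-1/2}\exp\Big\{\frac{t_k\tilde\zeta_k^2}{2(1+t_k)}\Big\}.
\]
Since $\sum_kt_k^2$ is bounded and $1+t_k\ge c$, the relative entropy $\frac12\sum_k\{t_k-\log(1+t_k)\}$ is bounded. Thus the likelihood ratios and their conditional expectations are uniformly integrable, and the alternatives are contiguous to $P_0$.

\paragraph{The critical value.} Under $P_0$, $T^\circ/\sqrt r$ converges along a subsequence to a continuous distribution function $F$. For fixed $r$, the limit is a nondegenerate Gaussian quadratic form, by (A1). For $r\to\infty$, (A2) gives $T^\circ=\sum_k\Lambda_k(Z_k^2-1)+O_p(1)$. Lyapunov's theorem then applies, since $\operatorname{Var}(Z_k^2)=2(1-1/q_k)\ge1$.

For $g,\tilde g\in\mathbf G$, the pairs $(g_js_j,\tilde g_js_j)$ are i.i.d.\ under $P_0$, with fair marginals and correlation $\theta=B^{-1}\sum_bg(b)\tilde g(b)$. Expanding any $f:\{-1,1\}^q\to[0,1]$ as $\sum_{\mathcal A}\hat f_{\mathcal A}\prod_{j\in\mathcal A}s_j$ gives
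\[
|\operatorname{Cov}(f(gs),f(\tilde gs))|=\Big|\sum_{\mathcal A\ne\emptyset}\hat f_{\mathcal A}^2\,\theta^{|\mathcal A|}\Big|\le|\theta| .
\]
The average of $|\theta|$ over $\mathbf G^2$ is at most $B^{-1/2}$. So the empirical distribution function of $\{T^\circ(g)/\sqrt r\}_g$ converges to $F$ in probability under $P_0$, and by contiguity also under the alternative. By Lemma \ref{l3}, both $p^>$ and $p^\ge$ equal $1-F(T^\circ/\sqrt r)+o_p(1)$ under the alternative. By contiguity, this variable puts no mass at $\alpha$ in the limit. Our test therefore has the same limiting power as
\[
\phi^\circ=\mathbf 1\{F(T^\circ/\sqrt r)>1-\alpha\},
\]
whose size tends to $\alpha$. Let $\phi^*$ be the test attaining $\Pw^*(\rho)$.

\paragraph{Growing $r$.} Here $\max_k|t_k|\to0$ and $L_k=1+\frac12t_k(\tilde\zeta_k^2-1)+O_{L^2}(t_k^2)$. Also $E_0[\tilde\zeta_k^2-1\mid s]=\frac2\pi(Z_k^2-1)$. Since $h_k=2t_k/\pi$,
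\[
E_0[L_k\mid s]=1+\Upsilon_k+O_{L^2}(t_k^2),\qquad\Upsilon_k=\tfrac12h_k(Z_k^2-1),
\]
with independent centered remainders. Because $\sum_kE_0\Upsilon_k^4\lesssim\sum_kt_k^4\to0$, expanding the logarithm gives
\[
\sum_{k\ge2}\log E_0[L_k\mid s]=\sum_k\Upsilon_k-\frac12\sum_kE_0\Upsilon_k^2+o_p(1).
\]
Moreover, $h_k=\omega\Lambda_k+O(h_k^2)$ and $\omega\sqrt r$ is bounded, so $\sum_k\Upsilon_k=\omega T^\circ/2+o_p(1)$. In the limit, the likelihood ratio of the signs outside $\J_1$ is thus a nondecreasing function of $T^\circ/\sqrt r$. The factor for $k=1$ tends to one. Uniform integrability and the Neyman--Pearson lemma show that $\phi^\circ$ has limiting power at least that of $\phi^*$.

\paragraph{Fixed $r$.} We may assume that the $h_k$ and $\nu$ converge, and we use the same symbols for their limits. If the $h_k$ vanish, both powers tend to $\alpha$. Otherwise all of them are nonzero and have the same sign.

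Under $P_0$,
\[
\tilde\zeta_k-\sqrt{2/\pi}\,Z_k=q_k^{-1/2}\sum_{j\in\J_k}s_j\big(|\zeta_j|-\sqrt{2/\pi}\big).
\]
Given $s$, these variables are asymptotically independent $N(0,1-2/\pi)$, uniformly in $s$, by Lyapunov's theorem. In any joint limit they are therefore independent of $(Z,\phi^*,\phi^\circ)$. Integrating them out of $L_k$ leaves the likelihood ratio of $N(0,1+h_k)$ to $N(0,1)$, evaluated at $Z_k$. Uniform integrability now gives two conclusions.

First, the limit of $\Pw^*(\rho)$ is at most the Neyman--Pearson power for $N(0,I_{r-1})$ against $N(0,\diag(1+h_2,\dots,1+h_r))$. Second, $Z\to N(0,\Sigma)$ under the alternative. By (\ref{A}), $\phi^\circ$ converges to the Neyman--Pearson test based on $P_\nu Z$.

In a suitable orthonormal basis of $\nu^\perp$, $P_\nu Z$ has independent coordinates $\tilde Z_1,\dots,\tilde Z_{r-1}$. Their variances are one under the null and $1+\tilde h_k$ under the alternative. By Cauchy's interlacing theorem, they can be ordered so that $c_k:=h_{k+1}/\tilde h_k\in(0,1]$. With fresh standard normals $z_k$, the variables $\sqrt{c_k}\tilde Z_k+\sqrt{1-c_k}\,z_k$ have variances one under the null and $1+h_{k+1}$ under the alternative. So the first Gaussian experiment can be simulated from $P_\nu Z$, and the limiting power of $\phi^\circ$ is at least that of $\phi^*$.

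\subsection{Distant Alternatives}

Now suppose $|\rho|q/\sqrt r\to\infty$. Let $\bar g=B^{-1}\sum_bg(b)$, which tends to zero in probability when $g$ is uniform on $\mathbf G$. We show that $P\{T(gw)\ge T(w)\}\to0$ for such $g$. Then $E[p^\ge]\to0$ and the power tends to one.

When $\rho>0$, we may rescale and write $x_j=\sigma_j(\mu_k+z_j)$ for $j\in\J_k$. Here $\mu_k=\sqrt\tau V_k$, and the $V_k$ and $z_j$ are independent standard normals.

\paragraph{Cases (i) and (ii).} If $r\to\infty$, then $v\sqrt r=o(\ell)$. Two signs in the same cluster have correlation $\frac2\pi\arcsin\rho$, so (A2) and Chebyshev's inequality give
\[
T^\circ(g)=\bar g^2\,\frac2\pi\arcsin(\rho)\sum_k\Lambda_k(q_k-1)+O_p(v\sqrt r).
\]
By (A1), the coefficient of $\bar g^2$ is positive and of order $\ell$. Lemma \ref{l3} gives the claim.

If $r$ is fixed, then $|\rho|m\to\infty$, which forces $\rho>0$. We are in case (ii), so $\rho\to0$. Conditioning on $\mu$ gives
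\[
Z[s]_k=\bar g\sqrt{q_k}\{2\Phi(\mu_k)-1\}+O_p(1)=\sqrt{h_k}\{\bar gV_k+o_p(1)\}.
\]
Hence $T^\circ(g)/h_1=\bar g^2\tilde V'A_\nu\tilde V+o_p(1)$, where $\tilde V_k=\sqrt{h_k/h_1}\,V_k$. By (A1) and $r\ge2$, the quadratic form is bounded away from zero in probability. Since $h_1\asymp\ell$, Lemma \ref{l3} again gives the claim.

\paragraph{Case (iii).} Here $m=q^{1-o(1)}$, so $\rho>0$ and $K^{-20}<\tau\le C$. Define
\[
F_k(t)=\frac1{q_k}\sum_{j\in\J_k}\Phi(t/\sigma_j-\mu_k),\quad H_\mu=\frac2q\sum_kq_kF_k-1,\quad M_k=\int\psi(H_\mu)\,dF_k .
\]
Under the pooled law $\sum_kq_kF_k/q$, the variable $H_\mu$ is uniform on $(-1,1)$. In particular $\sum_kq_kM_k=0$.

Given $\mu$, the pairs $(x_j,b_j)$ are independent, so $\|w_j-H_\mu(x_j)\|_2\lesssim B/\sqrt q$. With $\tilde M_k=\sqrt{q_k}M_k$, it follows that
\[
\|Z[u]-\bar g\tilde M\|=O_p(\sqrt r+K).
\]
By (A1), $\mathcal N(z)=(z'A_{\hat\nu}z)^{1/2}$ is a seminorm bounded by $\|z\|$. It does not depend on $g$. Hence
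\[
\sqrt{T(gw)/\omega}=|\bar g|\,\mathcal N(\tilde M)+O_p(q^{o(1)}).
\]
By (A1) and Cauchy--Schwarz,
\[
\mathcal N(\tilde M)\gtrsim\frac1{\sqrt q}\min_\lambda\sum_k|q_kM_k-\lambda a_k|\ge\frac1{2\sqrt q}\sum_kq_k|M_k|\gtrsim\frac{\sqrt q}r\max_k|M_k| .
\]
The middle inequality uses $a_k\ge0$ and $\sum_kq_kM_k=0$. It therefore suffices to prove
\begin{equation}\label{anti}
P\big\{\max_k|M_k|\le q^{-1/4}\big\}\to0 .
\end{equation}

Let $\bar\mu=(20C\log K)^{1/2}$. Then $P(\max_k|\mu_k|>\bar\mu)\le2rK^{-10}\to0$. Take $q$ large, and consider any $\mu$ with $\max_k|\mu_k|\le\bar\mu$ and $\max_k|M_k|\le q^{-1/4}$.

The numbers $(q_l/q)\int\dot\psi(H_\mu)\,dF_l$ sum to one. Choose $l$ for which this number is at least $1/r$. The interval $\mathcal W=\{t:|H_\mu(t)|\le\delta\}$ has pooled mass $\delta$, and the clusters other than $l$ contain at least $q/(1+C)$ sub-clusters. So for some $k\ne l$, $F_k$ gives $\mathcal W$ mass at most $(1+C)\delta$.

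For $t\in\mathcal W$ and $x\notin\mathcal W$ we have $\psi(H_\mu(x))=\sgn(x-t)$. Hence $|M_k-1+2F_k(t)|\le2(1+C)\delta$, and $F_k(t)\in[1/4,3/4]$ on $\mathcal W$. If $t\ge0$, at least one eighth of the $j\in\J_k$ then satisfy $1-\Phi(t/\sigma_j-\mu_k)\ge1/8$. For these $j$, $-\bar\mu\le t/\sigma_j-\mu_k\le2\le\bar\mu$. The case $t<0$ is symmetric. With $\varphi$ the standard normal density, we conclude that for $t\in\mathcal W$,
\[
\frac{\partial H_\mu(t)}{\partial\mu_k}=-\frac2q\sum_{j\in\J_k}\varphi(t/\sigma_j-\mu_k)\le-\frac{q_k}{4q}\varphi(\bar\mu).
\]
Consequently, at this $\mu$,
\[
\frac{\partial M_l}{\partial\mu_k}=\int\dot\psi(H_\mu)\frac{\partial H_\mu}{\partial\mu_k}\,dF_l\le-c_q,\qquad c_q:=\frac{\varphi(\bar\mu)}{4Cr}=q^{-o(1)}.
\]

The same formula shows that $M_l$ is nonincreasing in $\mu_k$ everywhere. With the other coordinates fixed, the set of $\mu_k$ where $|M_l|\le q^{-1/4}$ and $\partial M_l/\partial\mu_k\le-c_q$ thus has Lebesgue measure at most $2q^{-1/4}/c_q$. The density of $\mu_k$ is at most $\tau^{-1/2}\le K^{10}$. Summing over the pairs $(k,l)$, the probability in (\ref{anti}) is at most
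\[
2rK^{-10}+2r^2K^{10}q^{-1/4}/c_q\to0 .
\]
This proves (\ref{anti}) and completes the proof of Theorem \ref{t3}. \qed

\end{document}
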